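# On the approximability of the minimum acyclic DFA consistent with a completely specified Boolean function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finding a smallest automaton that agrees, on all strings of one length, with a completely specified Boolean function given by an OBDD with $n$ states. We show that neither the smallest acyclic DFA nor the smallest DFA can be approximated in polynomial time within $n^{1/2-\varepsilon}$, for any $\varepsilon>0$, unless P = NP. For acyclic DFAs the exponent $1/2$ is optimal. For general DFAs we give a polynomial-time algorithm with ratio $O(n^{3/5}\log n)$. Its output has $O(opt^{5/2}\log^2 (opt+1))$ states, whatever the length of the strings.

*Keywords:* Finite state machine minimization; Decision diagrams; Approximation; Computational complexity

## 1. Introduction

In the minimum consistency problem for deterministic finite automata (DFAs), some strings are labeled as positive or negative, and a DFA reproducing these labels with the fewest states is sought. Gold [7] and Angluin [1] proved the problem NP-hard. Pitt and Warmuth [8] showed that, unless P = NP, no polynomial-time algorithm guarantees even $opt^k$ states for a constant $k$, where $opt$ is the minimum.

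Shimozono, Hirata and Shinohara [12] extended nonapproximability to acyclic DFAs and to ordered binary decision diagrams (OBDDs) with a fixed order of variables. Their ratios are $n^{1/28-\varepsilon}$ and $n^{1/21-\varepsilon}$ for samples of size $n$. Chalermsook, Laekhanukit and Nanongkai [3] raised the ratio for DFAs and acyclic DFAs to $n^{1-\varepsilon}$. Dumitru, Yoshinaka and Shinohara [5] recently proved nonapproximability for prefix-closed samples.

These reductions use incompletely specified samples. If all strings *up to* a given length are labeled, a smallest DFA can be found in polynomial time [14]. This remains true when the positive examples are given succinctly by an automaton [2].

A completely specified Boolean function labels all strings of *exactly* one length. Its smallest OBDD for a fixed order is also easy to find, but that OBDD need not be a smallest consistent acyclic DFA. An automaton may use one state at several distances from the initial state, since it is free to accept strings of other lengths. The reduction in [12] excludes such reuse by adding shorter negative examples.

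In this paper, we show that this reuse alone causes polynomial nonapproximability, and we determine its extent for acyclic DFAs. Let the function be given by an OBDD with $n$ states. Then neither a ratio $n^{1/2-\varepsilon}$ nor a solution with $opt^{2-\varepsilon}$ states can be guaranteed in polynomial time, unless P = NP. Both bounds are optimal for acyclic DFAs. The lower bounds hold also for general DFAs, but there we show that $opt^{5/2+o(1)}$ states can be achieved. Thus the theorem of Pitt and Warmuth does not extend to such samples. We know of no earlier published approximation bounds for these two problems. For functions with a single positive example, the minimum DFA size is essentially the automatic complexity of Shallit and Wang [11].

## 2. Complete samples and minimum consistency problem

We use the alphabet $\Sigma=\{0,1\}$, ordered by $0<1$, and $\log$ denotes the logarithm to base 2. A DFA $M$ has a partial transition function $\delta$ and an initial state $q_0$. Its size $|M|$ is the number of states, and $L(q)$ is the set of strings accepted from a state $q$. An *acyclic DFA (ADFA)* is a DFA whose transition graph has no cycle.

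**Definition 1.** A *complete sample of length* $\ell\geqslant1$ is a nonempty set $S\subseteq\Sigma^\ell$ of positive examples, all other strings in $\Sigma^\ell$ being negative examples. A DFA is *consistent* with $S$ if $L(q_0)\cap\Sigma^\ell=S$. An *OBDD for* $S$ is an ADFA with one accepting state that accepts exactly $S$.

As in [12], an OBDD is thus a special ADFA. We count all of its states, including the redundant ones whose two transitions have the same target. Omitting those states from the input size would not affect our lower bounds.

**Definition 2** (MIN COMPLETE ADFA).

(i) An instance is an OBDD for a complete sample $S$, and $n$ denotes its number of states.

(ii) A solution is an ADFA $M$ consistent with $S$.

(iii) The measure to be minimized is $|M|$.

In MIN COMPLETE DFA, any consistent DFA is a solution. For either problem, $opt$ denotes the minimum measure. An algorithm *approximates* the problem within a ratio $R$ if it always returns a solution of size at most $R\cdot opt$.

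We denote by $B$ the minimal DFA accepting exactly $S$. It is computable in polynomial time, and $|B|\leqslant n$. Its states have distinct nonempty languages. All strings leading to a state of $B$ have the same length, called the *distance* of that state.

## 3. Nonapproximability of the minimum consistency problems

We begin with a simple limit on any lower bound for ADFAs.

**Lemma 3.** *If a DFA with $s$ states is consistent with $S$, then $B$ has at most $s$ states at each distance. For* MIN COMPLETE ADFA, *the solution $B$ has at most $opt^2$ states and achieves the ratio $n^{1/2}$.*

**Proof.** Two strings of equal length that reach the same state of a consistent DFA have the same completions in $S$. This gives the first claim. A consistent ADFA has at least $\ell+1$ states, so $|B|\leqslant(\ell+1)opt\leqslant opt^2$. Hence $|B|/opt\leqslant|B|^{1/2}$. □

The next theorem shows that neither exponent can be improved.

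**Theorem 4.** *Let $\varepsilon>0$. Unless* P = NP, *neither* MIN COMPLETE ADFA *nor* MIN COMPLETE DFA *has a polynomial-time algorithm that guarantees a ratio $n^{1/2-\varepsilon}$, or one that guarantees at most $opt^{2-\varepsilon}$ states.*

**Proof.** We reduce from graph coloring. As in [12], the members of a color class will share an expensive part of the automaton. As in [3], we take a power of the graph to make the remaining overhead negligible. Here, however, the members that share a part reach it at different distances.

Let $G=(V,E)$ be a graph with $V=\{1,\ldots,m\}$, no isolated nodes, and chromatic number $\chi$. Fix an integer $t\geqslant3$, on which the constants in this proof may depend. Put $k=m^t$ and $h=\lceil\log k\rceil$. Number the tuples $a\in V^t$ by a bijection $\nu:V^t\to\{0,\ldots,k-1\}$.

A *test* is a triple $c=(j,v,w)$ with $1\leqslant j\leqslant t$, $\{v,w\}\in E$ and $v<w$. It is encoded by a string $\langle c\rangle$ of length $b=\lceil\log(tm^2)\rceil$. A *body for* $a\in V^t$ is a string
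$$z\,z'\,\langle c\rangle\,u_0\,u_1\,u,$$
where $z,z',u_0,u_1,u\in\Sigma^h$ and $c=(j,v,w)$ is a test, such that

(i) $z'=z$ or $z'=0^h$, and

(ii) either $a_j=v$ and $u=u_0$, or $a_j=w$ and $u=u_1$.

The complete sample is
$$S_G=\{\,0^{\nu(a)}1\,\beta\,0^{k-1-\nu(a)}\mid a\in V^t\text{ and }\beta\text{ is a body for }a\,\}.$$
Its length is $\ell=k+5h+b$. The leading zeros of a positive example determine $a$.

We build automata from three kinds of acyclic components. A *checker* reads $zz'$ and verifies (i). A *selector* is a binary tree that reads $\langle c\rangle$. A *comparator* reads $u_0u_1u$ and verifies one specified equation, $u=u_0$ or $u=u_1$. A checker or comparator stores a position, at most $h$ symbols and at most two flags. It therefore has $O(k\log k)$ states, and we let all its successful computations end in one state.

An OBDD for $S_G$ starts with a chain of $k$ states reading $0^{\nu(a)}1$. For each $a$ separately, it continues with a checker, a selector, two comparators and a chain reading $0^{k-1-\nu(a)}$. The accepting states are merged. This OBDD is constructed in polynomial time, and its size is
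$$n=O(k^2\log k).\tag{1}$$

**Lemma 5.** *Some ADFA with $O(\chi^t m^2k\log k)$ states is consistent with $S_G$.*

**Proof.** Fix a $\chi$-coloring of $G$. Partition $V^t$ into $\chi^t$ classes according to the colors of the $t$ coordinates. Give each class one checker followed by one selector. The initial chain sends $0^{\nu(a)}1$ to the checker of the class of $a$.

For a class $I$ and a test $c=(j,v,w)$, let $I_c=\{a\in I\mid a_j\in\{v,w\}\}$. Since $v$ and $w$ have different colors, all tuples in $I_c$ have the same $j$th coordinate, and so require the same equation in (ii). If $I_c\neq\emptyset$, attach a comparator for this equation to the leaf $\langle c\rangle$ of the selector. Follow it by a chain of $k$ states accepting exactly the strings $0^{k-1-\nu(a)}$ with $a\in I_c$.

This ADFA has the stated size. It accepts exactly the strings
$$0^{\nu(a)}1\,\beta\,0^{k-1-\nu(a')}$$
such that $a$ and $a'$ are in the same class and $\beta$ is a body for $a'$. Such a string has length $\ell$ if and only if $a=a'$. □

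**Lemma 6.** *Every DFA $M$ consistent with $S_G$ has at least $k\,(\chi/(1+\ln m))^t$ states.*

**Proof.** Let $\alpha(U)$ be the size of a largest independent subset of $U\subseteq V$. Choose a nonempty $U$ maximizing $\rho=|U|/\alpha(U)$. Removing a largest independent set always removes at least a fraction $1/\rho$ of the remaining nodes, so $\chi\leqslant\rho(1+\ln m)$. It suffices to prove $|M|\geqslant k\rho^t$.

For $a\in V^t$ and $z\in\Sigma^h$, put $q(a,z)=\delta(q_0,0^{\nu(a)}1z)$. This is defined because the string is a prefix of a positive example. For a fixed $a$, these $2^h$ states are distinct. Indeed, if $z\neq\bar z$ and, say, $z\neq0^h$, then a completion of $0^{\nu(a)}1z$ in $S_G$ with $z'=z$ is not a completion of $0^{\nu(a)}1\bar z$.

Suppose first that $q(a,z)=q(a',\bar z)$ and there is a test $c=(j,v,w)$ with $a_j=v$ and $a'_j=w$. From this common state, read $0^h\langle c\rangle u_0u_1$. By consistency, for every $u\in\Sigma^h$ the resulting state

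- accepts $u\,0^{k-1-\nu(a)}$ if and only if $u=u_0$, and
- accepts $u\,0^{k-1-\nu(a')}$ if and only if $u=u_1$.

It therefore determines both $u_0$ and $u_1$. Hence $|M|\geqslant4^h\geqslant k^2\geqslant k\rho^t$.

Otherwise, fix a state $q$ and consider the tuples $a\in U^t$ with $q(a,z)=q$ for some $z$. For each $j$, their $j$th coordinates form an independent set. There are thus at most $\alpha(U)^t$ such tuples, and each occurs with only one $z$. Counting all pairs $(a,z)\in U^t\times\Sigma^h$ gives
$$|M|\geqslant 2^h|U|^t/\alpha(U)^t\geqslant k\rho^t.\qquad\square$$

We now finish the proof of the theorem. By Zuckerman [15], for every $\eta>0$, no polynomial-time algorithm distinguishes $\chi\leqslant m^\eta$ from $\chi\geqslant m^{1-\eta}$ unless P = NP. Excluding isolated nodes is harmless, since joining them to an endpoint of an edge does not change $\chi$.

We may assume $\varepsilon<1/5$. Take $\eta=\varepsilon/7$ and $t=\lceil3/\eta\rceil$. For large $m$, (1) gives $n\leqslant k^{2+\eta}$. For both problems, Lemmas 5 and 6 give
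$$\chi\leqslant m^\eta\ \Rightarrow\ opt\leqslant k^{1+2\eta},\qquad
\chi\geqslant m^{1-\eta}\ \Rightarrow\ opt\geqslant k^{2-2\eta}.\tag{2}$$
In the first case,
$$n^{1/2-\varepsilon}opt\leqslant k^{2+3\eta-2\varepsilon}\quad\text{and}\quad opt^{2-\varepsilon}\leqslant k^{2+4\eta-\varepsilon}.$$
Both are less than $k^{2-2\eta}$, so either guarantee would distinguish the two cases. □

A polynomial lower bound remains when the positive examples are written out.

**Corollary 7.** *Let a complete sample be given by the list of its positive examples, of total length $N$. For any $\varepsilon>0$, neither the smallest consistent ADFA nor the smallest consistent DFA can be approximated in polynomial time within $N^{1/5-\varepsilon}$, unless* P = NP.

**Proof.** Use the same parameters. The set $S_G$ has $O(mk^4)$ strings of length $O(k)$, so $N\leqslant k^{5+\eta}$ for large $m$. Since $N^{1/5-\varepsilon}k^{1+2\eta}<k^{2-2\eta}$, the claim follows from (2). □

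## 4. Approximability of the problem for general DFAs

When cycles are allowed, $|B|$ is not bounded by any function of $opt$. For example, parity has a consistent DFA with two states at every length. Nevertheless, a solution of size polynomial in $opt$ can always be found.

**Theorem 8.** *A polynomial-time algorithm for* MIN COMPLETE DFA *returns a solution with $O(opt^{5/2}\log^2(opt+1))$ states and achieves the ratio $O(n^{3/5}\log n)$.*

**Proof.** We describe a polynomial-time procedure with a parameter $s$. It either fails or returns a consistent DFA. The algorithm runs it for $s=2,\ldots,n$ and returns the smallest among the results and $B$. For the size analysis, let $s=\max\{2,opt\}$, and fix an optimal DFA $M$, which is unknown to the procedure.

Put $r=\lceil\sqrt s\,\rceil$, and let $\Lambda$ be the least positive integer with
$$\Lambda\geqslant2(r+2)s\,(1+\log(\Lambda+1)).$$
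Then $\Lambda=O(s^{3/2}\log s)$. If $\ell\leqslant\Lambda$, the procedure returns $B$, which is small enough by Lemma 3.

Otherwise, call the states of $B$ at distance $\Lambda$ the *cut-states*. There are at most $s$ of them. We keep the at most $s\Lambda$ states at smaller distances and replace the rest of $B$. To do so, we guess loops of $M$ on the way to the cut-states. Repeating a loop reveals the behavior of one state of $M$ at many lengths.

For each cut-state $v$, compute the lexicographically least string $w_v$ leading to $v$ in $B$. This is done one distance at a time. By consistency, the path of $w_v$ in $M$ has the following property.

(∗) Each factor of $w_v$ is least among the strings of its length that connect the same two states of $M$.

Call a position $\tau\in\{0,\ldots,\Lambda-1\}$ *good for* $v$ if, after its first $\tau$ transitions, this path runs around one simple cycle of $M$ for at least $(r+1)s$ transitions. Let $D$ be the set of lengths of the cycles arising in this way, over all $v$ and $\tau$.

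The next two lemmas exchange loops in least strings, an idea used by Shallit [10] and by Fleischer and Shallit [6].

**Lemma 9.** *For every cut-state $v$, at least half of the positions are good.*

**Proof.** Divide the path of $w_v$ into blocks from left to right. A block first continues until a state repeats within it, closing a simple cycle. It then follows that cycle as long as the path does, and ends with the first transition that deviates from it. The last block may be unfinished.

The $i$th finished block ends in $u_ib_i$, where $u_i$ labels a loop and its first symbol $a_i$ differs from the symbol $b_i$. Suppose there are more than $\log(\Lambda+1)$ finished blocks. Then two distinct sets of these loops have equal total length. Removing their intersection gives two disjoint nonempty sets of equal total length. Deleting the loops of either set and doubling those of the other preserves the length and endpoints of the path.

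Let $u_i$ be the earliest loop in the two sets. If $b_i<a_i$, choose the exchange that deletes $u_i$. If $a_i<b_i$, choose the one that doubles it. In either case we obtain a smaller string, contrary to (∗).

There are therefore at most $1+\log(\Lambda+1)$ blocks. In each block, only the first $s$ and the last $(r+1)s$ positions can fail to be good. The claim follows from the choice of $\Lambda$. □

**Lemma 10.** $\sum_{d\in D}d\leqslant3rs$.

**Proof.** For each $d\in D$, choose one cycle witnessing it. Let $p$ be any state of such a cycle, and $u$ the label of the cycle read from $p$. For $j\leqslant r$, some $w_v$ reads $u^j$ from $p$. By (∗), $u^j$ is the least string of its length leading from $p$ to $p$.

Suppose $p$ lies on four chosen cycles, with lengths $d_1<d_2<d_3<d_4\leqslant d_1+r$ and labels $u_1,\ldots,u_4$ read from $p$. Since the cycles are simple, no label is a prefix of another. The strings
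$$u_2^{\,d_3-d_1}\quad\text{and}\quad u_3^{\,d_2-d_1}u_1^{\,d_3-d_2}$$
have equal length, so $u_2$ is smaller than $u_3$ at their first difference. The strings
$$u_3^{\,d_4-d_2}\quad\text{and}\quad u_2^{\,d_4-d_3}u_4^{\,d_3-d_2}$$
also have equal length, and give the opposite conclusion. This is a contradiction.

All cycle lengths are at most $s$. Hence each state lies on at most $3\lceil s/r\rceil\leqslant3r$ chosen cycles. Summing over the states proves the lemma. □

A *table* is a pair $(T,e)$, where $T$ is a set of strings of length at most $e$. If $e>0$, its *successor* under $a\in\Sigma$ is $(\{z\mid az\in T\},e-1)$. Its *truncations* are the tables $(\{z\in T\mid |z|\leqslant e'\},e')$ for $0\leqslant e'\leqslant e$. We order tables by truncation. The following is the usual construction of cover automata [2,14].

**Lemma 11.** *Let $\mathcal T$ be a finite set of tables closed under successors. Its maximal tables can be made the states of a DFA so that each state $(T,e)$ accepts, among the strings of length at most $e$, exactly those in $T$.*

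**Proof.** Make $(T,e)$ accepting if $T$ contains the empty string. If $e>0$, direct its $a$-transition to any maximal table of which its $a$-successor is a truncation. The claim follows by induction on the length of the input string. □

A *window* is a pair $(\tau,d)$ with $\tau\geqslant0$, $1\leqslant d\leqslant s$ and $\tau+d\leqslant\Lambda$. For a window and a cut-state $v$, write $w_v=xuy$ with $|x|=\tau$ and $|u|=d$. The *initial table* of $v$ is
$$\bigl(\{z\mid xu^jyz\in S\text{ for some }j\geqslant1\},\ \ell-\Lambda\bigr).$$
Its strings of length exactly $\ell-\Lambda$ come from $j=1$, so they form the language of $v$ in $B$. Let $\mathcal T(v,\tau,d)$ be the closure of this table under successors.

Each table $(T,e)$ in the closure has a unique representation as a list of $e+1$ entries. For $0\leqslant i\leqslant e$, the list gives the state of $B$ whose language is $T\cap\Sigma^i$, or records that this set is empty. Thus initial tables, successors and comparisons can be computed in polynomial time. We generate each closure, abandoning it if it exceeds $(s+1)(\ell+1)$ tables. We also discard it if it has more than $sd+1$ maximal tables.

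Call the window *true for* $v$ if $u$ labels a loop at $\delta(q_0,x)$ in $M$. In that case every table in the closure either has an empty set of strings or has the form
$$\bigl(\{z\in L(q)\mid |z|\leqslant e,\ |z|\equiv e\pmod d\},\ e\bigr)\tag{3}$$
for a state $q$ of $M$. This holds for the initial table with $q=\delta(q_0,w_v)$, and is preserved by taking successors.

For a fixed $q$ and a fixed residue of $e$ modulo $d$, the tables (3) form a chain. The empty tables form one more chain. Consequently the closure passes both size tests. Moreover, the closures of *all* cut-states for which the window is true lie in the same $sd+1$ chains.

We cannot recognize true windows, so we select windows by a cost that reflects this sharing. For each window, arrange the tables of all its retained closures in a forest. The parent of a table is its longest proper truncation present. This forest has at most $s(sd+1)\leqslant2s^3$ leaves. Partition it into paths by joining each internal node to a child with the most descendant leaves, as in the heavy-path decomposition [13]. Moving to any other child at least halves the number of descendant leaves. Every chain therefore meets at most $2+3\log s$ of the paths.

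For a set $Z$ of cut-states whose closures for the window were retained, let $cost_{\tau,d}(Z)$ be the number of paths met by
$$\bigcup_{v\in Z}\mathcal T(v,\tau,d).\tag{4}$$
The union (4) has at most $cost_{\tau,d}(Z)$ maximal tables. If the window is true for every $v\in Z$, then
$$cost_{\tau,d}(Z)\leqslant2sd\,(2+3\log s).\tag{5}$$

The procedure now follows the greedy method for set cover [4]. It chooses a window and a nonempty set $Z$ of unprocessed cut-states minimizing $cost_{\tau,d}(Z)/|Z|$, and fails if no choice exists. It applies Lemma 11 to (4). Each transition of $B$ entering $v\in Z$ is redirected to a maximal table extending the initial table of $v$. This is repeated until all cut-states are processed. The replacement for $v$ agrees with $v$ on strings of length $\ell-\Lambda$, so the resulting DFA is consistent whether or not the chosen windows are true.

Each choice takes polynomial time. For a fixed window and a rational $\theta\geqslant0$, minimizing $cost_{\tau,d}(Z)-\theta|Z|$ is a minimum cut problem [9]. Join a source to each eligible cut-state with capacity $\theta$, each such state to the paths met by its closure with infinite capacity, and each path to a sink with capacity 1. To ensure $Z\neq\emptyset$, force each eligible state in turn to the source side. Only polynomially many ratios $\theta$ need to be tried.

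It remains to bound the total cost. Suppose $i$ cut-states are unprocessed. By Lemma 9, some position $\tau$ is good for at least $i/2$ of them. Partition these states by the length $d\in D$ of the cycle followed at $\tau$. The window $(\tau,d)$ is true for the corresponding part. By (5) and Lemma 10, the parts have total cost at most
$$\Gamma=6rs^2(2+3\log s).$$
Thus a choice exists, and the greedy choice costs at most $2\Gamma/i$ per processed state. The total cost is at most
$$2\Gamma\,(1+1/2+\cdots+1/s)=O(s^{5/2}\log^2s).$$
Adding the at most $s\Lambda$ states kept from $B$ proves the size bound.

Finally, the algorithm never returns more than $n$ states. Its ratio is therefore of order at most
$$\min\{n/s,\ s^{3/2}\log^2n\}\leqslant(n/s)^{3/5}(s^{3/2}\log^2n)^{2/5}\leqslant n^{3/5}\log n.\qquad\square$$

## 5. Conclusion

Unspecified function values are not needed for the polynomial nonapproximability of consistent acyclic DFAs. For a completely specified function given by an OBDD with $n$ states, the best polynomial-time ratio has exponent exactly $1/2$, assuming P $\neq$ NP. Acyclic DFAs thus differ sharply from fixed-order OBDDs, which can be minimized exactly on the same inputs.

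For general DFAs our bounds do not meet. Under the same assumption, the best exponent of $n$ in the ratio lies between $1/2$ and $3/5$, and that of $opt$ in the solution size lies between $2$ and $5/2$. For acyclic DFAs and samples given by lists of positive examples, the exponent lies between $1/5$ and $1/2$. Determining these exponents remains open.
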